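\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vs}{\varsigma}


\begin{document}

\title{A Square Root Law for Positive Meshfree Approximation\\ of Drift Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many nodes a meshfree scheme with nonnegative weights needs in order to compute, with mean error $\eps$, the optimal cost of a $d$-dimensional stochastic control problem with adapted controls and a given initial state. Nodes and weights may be random and may depend on the dynamics, but not on the costs, which have $r$ bounded derivatives. Suppose that the noise is a standard Brownian motion, that the control acts on a bounded drift, and that two control values give opposite nonzero constant drifts. We prove that, for fixed $d$ and $\eps\to0$, the minimal number of nodes is $\eps^{-\sqrt{2d}+O(r)}$. Deterministic nodes, such as grids or Halton points, need at least of the order of $\eps^{-d/r}$. The upper bound is attained by a finite controlled Markov chain, built from a renewal form of the dynamic programming equation and from random point clouds on many scales. The lower bound holds for all schemes in the class, with no locality or consistency assumption. If the control can instead raise and lower the variance in one direction, we show that the exponent is at least $d/(2r+2)$, even for random nodes.
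\end{abstract}

\textbf{keywords:} stochastic optimal control, meshfree approximation, Markov chain approximation, monotone schemes, curse of dimensionality

\section{Introduction}

Stochastic optimal control problems can rarely be solved in closed form, and the main obstacle to solving them numerically is the dimension of the state. Many methods with a convergence proof follow one pattern. They choose finitely many nodes, replace each conditional expectation by a sum over nodes with nonnegative weights, and proceed backward in time. Markov chain approximations \cite{KD}, monotone semi-Lagrangian schemes \cite{DJ} and quantization methods \cite{PPP} are all of this kind. Nonnegative weights give a discrete comparison principle, on which the convergence theory rests \cite{BS}. The known error bounds for these methods call for $\eps^{-cd}$ nodes to reach accuracy $\eps$ in dimension $d$.

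Meshfree approximation is a natural attempt to reduce this number. Sun and Bao \cite{SB} replace the tensor grid in the gradient projection method of \cite{GLTZZ} by Halton points, and they report clear savings in dimensions three and four. Their analysis assumes that the shape functions of the meshfree approximation are nonnegative. Their error bound is expressed through the fill distance, so its exponent is still linear in $d$. This leaves a basic question open. \emph{If the nodes and the weights can be chosen freely, subject only to positivity, how much of the curse of dimensionality can be removed?}

The controls in \cite{SB} are deterministic. In that case the gradient of the cost is an ordinary expectation, which can be sampled along trajectories without any spatial approximation \cite{ABY}. We therefore study the question for adapted controls, where a minimization takes place at every node.

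In discrete time a good deal is known. Deterministic algorithms have an exponent linear in $d$ \cite{CT}. Random nodes remove the dimension from the exponent under conditions on the transition densities, as shown by Rust \cite{Rust}; see \cite{Bray} for the strength of those conditions and \cite{BG} for the related stochastic mesh method. The result closest to our upper bound is due to Belomestny, Schoenmakers and Zorina \cite{BSZ}. For a fixed number of time steps their positive mesh algorithm costs $\eps^{-c}$, with $c$ independent of $d$. On unbounded state spaces the bound is polynomial in the number of steps, with a degree linear in $d$. Random trees \cite{KMN} do not feel the dimension, but they grow exponentially with the number of steps. Recent work in discrete time includes the sampling error bounds of \cite{JM} and the combination of lattices with direct simulation in \cite{OneState}. For a diffusion, however, the time step has to shrink like a power of $\eps$. The mesh bounds then return to $\eps^{-cd}$, and the tree bounds are no longer polynomial. Multilevel Picard approximations reach the cost $\eps^{-2-\delta}$, for any $\delta>0$, for semilinear heat equations with Lipschitz gradient-dependent nonlinearities \cite{HJK}. They are built from differences, and so they give up positivity.

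In this work we answer the question for drift control, and the answer lies strictly between these two behaviors. Let $M(\eps)$ be the least number of nodes of a possibly random positive scheme that computes the optimal cost, at one initial state, with mean error at most $\eps$ for all costs in the unit ball of $C^r_b$. The scheme may depend on the dynamics in any way, but not on the costs. We fix $d$, write $M(\eps)=\eps^{-\gamma}$, and let $\eps\to0$. For bounded $C^r_b$ coefficients and a compact control set, every limit point of $\gamma$ satisfies the following.
\begin{enumerate}
\item If the noise is a standard Brownian motion and only the drift is controlled, then $\gamma\le\sqrt{2d+4}+4$. The scheme is a finite controlled Markov chain (Theorem \ref{thm:upper}).
\item If moreover two control values give the drifts $\pm c_0e_1$, with $c_0>0$, then $\gamma\ge\sqrt{2d}-4r-8$ (Theorem \ref{thm:lower}).
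\item If two control values give zero drift and the covariances $I\pm2c_0e_1e_1^{T}$, then $\gamma\ge d/(2r+2)$ (Theorem \ref{thm:lower}).
\end{enumerate}
Deterministic nodes force $\gamma\ge d/r$. So in high dimension a positive meshfree scheme can beat every grid, and it lowers the exponent for drift control from order $d$ to $\sqrt{2d}$. No positive scheme can make the exponent independent of $d$. When the volatility is controlled, it stays at least linear. To our knowledge, neither an exponent sublinear in $d$, nor a lower bound growing with $d$ for all randomized positive schemes, was known for controlled diffusions.

Several of our tools come from earlier work. Random time grids without discretization bias appear in \cite{BK}. Waiting times with a singular density at zero are used to offset gradient weights in \cite{HOTTW,HJK}, and gradient weights are absorbed into a monotone scheme in \cite{FTW}. Sharing samples through likelihood ratios is the idea of \cite{Rust,BG}. Lower bounds by bump functions with random signs go back to Bakhvalov \cite{Bak}. The new ingredients are a stationary renewal identity that keeps all weights nonnegative, the sharing of samples scale by scale, and a recursive fooling function that uses the minimization in the scheme itself.

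Section \ref{sec:setting} describes the control problem and the class of schemes. The algorithm is constructed in Section \ref{sec:alg} and analyzed in Section \ref{sec:err}. Section \ref{sec:lower} contains the lower bounds and can be read directly after Section \ref{sec:setting}.

\section{Positive meshfree schemes for optimal control}\label{sec:setting}

Let $W$ be a standard Brownian motion in $\R^d$ and let $\bC\subset\R^{d_1}$ be nonempty and compact. For a progressively measurable process $\alpha$ with values in $\bC$, the state solves
\begin{equation}\label{sde}
dx_t=b(t,x_t,\alpha_t)\,dt+\sigma(t,x_t,\alpha_t)\,dW_t,\qquad x_0=0,\quad 0\le t\le1 .
\end{equation}
Its generator is $\cL^\alpha=b\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^TD^2)$. The optimal cost is
\[
V(\ell,g)=\inf_\alpha\ \E\Big[\int_0^1\ell(t,x_t,\alpha_t)\,dt+g(x_1)\Big].
\]
Fix an integer $r\ge1$. We write $\|f\|_r$ for the largest supremum norm of a partial derivative of $f$ of order at most $r$, in all its variables. The control variable ranges here over a fixed ball containing $\bC$. We assume $\|b\|_r+\|\sigma\|_r<\infty$ and take the costs from
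\[
\cF_r=\{(\ell,g):\ \|\ell\|_r\le1,\ \|g\|_r\le1\}.
\]
We denote by $G_\tau$ the density of $W_\tau$, and we put $P_\tau f=G_\tau*f$.

\begin{definition}\label{def:scheme}
A positive scheme consists of a finite ordered set of nodes $v$, each carrying a point $(t_v,x_v)\in[0,1]\times\R^d$, an initial node $o$, and a subset of terminal nodes. Every other node $v$ has bounded weight functions $\delta_v,\ p_{vw}:\bC\to[0,\infty)$, with $p_{vw}=0$ unless $w$ comes after $v$. The scheme sets $y_v=g(x_v)$ at terminal nodes and
\begin{equation}\label{scheme}
y_v=\inf_{\alpha\in\bC}\Big\{\delta_v(\alpha)\,\ell(t_v,x_v,\alpha)+\sum_wp_{vw}(\alpha)\,y_w\Big\}
\end{equation}
at the other nodes. Its output is $y_o=y_o(\ell,g)$. Nodes and weights may be random, and they may depend on everything except $(\ell,g)$. The scheme is a controlled Markov chain if $\sum_wp_{vw}(\alpha)=1$ and every transition increases the time.
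\end{definition}

For example, the meshfree expectation of \cite{SB} has shape functions $\Phi_w\ge0$ and a Gauss--Hermite rule $(\xi_i,\varpi_i)$. Using it in dynamic programming gives \eqref{scheme} with
\[
\delta_v=\Delta t,\qquad p_{vw}(\alpha)=\sum_i\varpi_i\,\Phi_w\big(x_v+b\,\Delta t+\sigma\sqrt{\Delta t}\,\xi_i\big),
\]
where $w$ runs over the next time level. Stochastic meshes, random trees and explicit monotone difference schemes are also included. Independence of $(\ell,g)$ is essential: if the weights could depend freely on the costs, they could simply encode the answer.

Let $M(\eps)$ be the least $M$ for which some positive scheme with at most $M$ nodes satisfies
\begin{equation}\label{accuracy}
\sup_{(\ell,g)\in\cF_r}\E\,|y_o(\ell,g)-V(\ell,g)|\le\eps .
\end{equation}
We shall estimate
\[
\gamma^-=\liminf_{\eps\to0}\frac{\log M(\eps)}{\log(1/\eps)},\qquad
\gamma^+=\limsup_{\eps\to0}\frac{\log M(\eps)}{\log(1/\eps)} .
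\]

A \emph{policy} $\pi$ assigns a control value to each nonterminal node. Since the weights are nonnegative, backward induction gives
\begin{equation}\label{policy}
y_o(\ell,g)=\inf_\pi\Big\{\sum_{v\text{ nonterminal}}\mu^\pi_v\,\ell(t_v,x_v,\pi(v))+\sum_{v\text{ terminal}}\mu_v^\pi\,g(x_v)\Big\},
\end{equation}
with numbers $\mu^\pi_v\ge0$ that do not depend on $(\ell,g)$.

A lower bound requires that the control has some effect. For $m=1$ or $m=2$ we shall use the following condition.
\begin{description}
\item[$(\mathrm H_m)$] There are $\alpha^+,\alpha^-\in\bC$ and $c_0>0$ such that $\cL^{\alpha^\pm}=\frac12\Delta\pm c_0\,\partial_1^m$.
\end{description}
The model problem $dx_t=\alpha_t\,dt+dW_t$, $|\alpha_t|\le1$, satisfies $(\mathrm H_1)$. Condition $(\mathrm H_2)$ describes control of the volatility.

\begin{remark}
Under $(\mathrm H_m)$, a scheme whose spatial points lie in a deterministic set of size $M$ needs $M\ge c\,\eps^{-d/r}$. This is the classical argument of \cite{Bak}. Divide $[0,1]^d$ into $\lceil(2M)^{1/d}\rceil^d$ equal cubes, and let $g\ge0$ have a bump of height $cM^{-r/d}$ in each cube whose interior is free of points. Then $y_o(0,-g)=0$. Under the constant control $\alpha^+$ the state $x_1$ is a nondegenerate Gaussian vector, so $V(0,-g)\le-c'M^{-r/d}$.
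\end{remark}

\section{Numerical algorithm for drift control}\label{sec:alg}

In this section and the next, $\sigma=I$ and $(\ell,g)\in\cF_1$. The algorithm has two parameters, an integer $n\ge2$ and a small number $\omega>0$. It aims at an accuracy of about $\omega^n$. We put
\[
\Lambda=\log(1/\omega),\qquad B=\max\{1,\sup|b|\}.
\]
Constants $C$ may depend on $d$, $n$ and $b$, and $\omega$ is assumed small in terms of these. A quantity is \emph{negligible} if it is $O(\omega^q)$ for every $q$, uniformly over $\cF_1$. An example is $\Lambda^Ce^{-\Lambda^2/C}$.

We first localize. Let $\Pi:\R^d\to[-\Lambda,\Lambda]^d$ fold each coordinate by repeated reflection. Thus $\Pi$ is $1$-Lipschitz, is $4\Lambda$-periodic, and is the identity on the cube. Replace $x$ by $\Pi x$ in $b$, $\ell$ and $g$. For any control, the original and the modified state agree until they leave the cube. This happens with probability at most $4de^{-(\Lambda-B)^2/2}$, so $V$ changes by a negligible amount. From now on we work with the modified data on the torus $\mathbb T=\R^d/4\Lambda\mathbb Z^d$. A node at $(t,x)$ carries the point $(t,\Pi x)$ in the sense of Definition \ref{def:scheme}.

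Let $U(t,x)$ be the value function of the modified problem. We use the classical fact that, for bounded Lipschitz data, $U(t,\cdot)\in C^1$ for $t<1$, $|\nabla U|\le C$, and
\begin{equation}\label{mild}
U(t)=\int_0^{1-t}P_\tau H(t+\tau)\,d\tau+P_{1-t}g,\qquad
H=\min_{\alpha\in\bC}\{\ell+b\cdot\nabla U\}.
\end{equation}
Indeed, the bound $\|\nabla P_\tau f\|_\infty\le C\tau^{-1/2}\|f\|_\infty$ makes \eqref{mild} a contraction for $\nabla U$ in an exponentially weighted supremum norm, with constants independent of $\Lambda$. The usual verification argument identifies the solution with the value function; see \cite[Chapter 4]{FGS}, and \cite[Section 2.10]{Kry} for the required It\^o formula. In particular $|H|\le C$.

\subsection{Temporal discretization by renewal times}

We use no fixed time step. The waiting time between two decisions has the survival function and the density
\[
S(\tau)=e^{-2\Lambda\sqrt\tau},\qquad \rho(\tau)=-S'(\tau)=\frac{\Lambda}{\sqrt\tau}\,S(\tau).
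\]
Let $R=\sum_{i\ge1}\rho^{*i}$ be the renewal density, where $*$ now denotes convolution on $[0,\infty)$.

\begin{lemma}\label{lem:renewal}
We have $\rho+\rho*R=R$ and $S+S*R=1$. Moreover $R(\tau)\le C\Lambda^4\tau^{-1/2}$ for $0<\tau\le1$.
\end{lemma}

\begin{proof}
Since $\int e^{-\tau}\rho\,d\tau<1$, the function $R$ is locally integrable. The first identity is the definition of $R$. The second follows from it and from $S=1-1*\rho$. Integrating $S*R\le1$ over $[0,2]$ gives $\int_0^1S\cdot\int_0^1R\le2$. As $\int_0^1S\ge e^{-2}\Lambda^{-2}$, we get $\int_0^1R\le C\Lambda^2$. Finally, $\rho*\rho\le\pi\Lambda^2$ and $R=\rho+\rho*\rho+\rho*\rho*R$.
\end{proof}

The unknown of the scheme will not be $U$. It is the function $Y$ defined by $Y(1)=g$ and
\[
Y(t)=\sqrt{1-t}\,\Big[H(t)+\int_0^{1-t}R(\tau)P_\tau H(t+\tau)\,d\tau+R(1-t)P_{1-t}g\Big],\qquad t<1 .
\]
Lemma \ref{lem:renewal} gives $|Y|\le C\Lambda^4$.

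For points $z=(t,x)$ and $z'=(t',x')$ of $[0,1]\times\mathbb T$, let $\tau=t'-t$ and let $\xi$ be the shortest representative of $x'-x$. Put $K(z,z')=0$ if $\tau\le0$, and otherwise
\[
K(z,z')=\sqrt{1-t}\,\rho(\tau)\,G_\tau(\xi)\,\mathbf 1_{\{B|\xi|<\Lambda\sqrt\tau\}},\qquad
\theta_\alpha(z,z')=1+\frac{b(z,\alpha)\cdot\xi}{\Lambda\sqrt\tau}.
\]
Wherever $K>0$ we have $0<\theta_\alpha<2$. This is the reason for choosing the hazard rate $\Lambda/\sqrt\tau$. Let $\nu$ be the measure that equals $(1-t')^{-1/2}dt'dx'$ on $\{t'<1\}$ and $dx'$ on $\{t'=1\}$.

\begin{lemma}\label{lem:dp}
Up to errors that are negligible uniformly in $z=(t,x)$, $t<1$, we have
\begin{align}
Y(z)&=\min_{\alpha\in\bC}\Big\{\sqrt{1-t}\,\ell(z,\alpha)+\int\theta_\alpha(z,z')K(z,z')Y(z')\,\nu(dz')\Big\},\label{dp}\\
U(0,0)&=\int\frac{\sqrt\tau}{\Lambda}\,K\big((0,0),z'\big)Y(z')\,\nu(dz').\label{dp0}
\end{align}
\end{lemma}

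\begin{proof}
Let $\tilde Y(t)=Y(t)/\sqrt{1-t}$. For $f=\rho$ or $f=S$, put
\[
T_f(t)=\int_0^{1-t}f(\tau)P_\tau\tilde Y(t+\tau)\,d\tau+f(1-t)P_{1-t}g .
\]
By Fubini's theorem and the semigroup property,
\[
T_f(t)=\int_0^{1-t}(f+f*R)(\tau)P_\tau H(t+\tau)\,d\tau+(f+f*R)(1-t)P_{1-t}g .
\]
Hence $T_\rho=\tilde Y-H$ and $T_S=U$, by Lemma \ref{lem:renewal} and \eqref{mild}. It follows that
\[
\tilde Y=\min_\alpha\{\ell+T_\rho+b\cdot\nabla T_S\}.
\]
We may differentiate $T_S$ under the integral, because $\tau^{-1/2}(1-t-\tau)^{-1/2}$ is integrable. The operator $\nabla P_\tau$ has the kernel $(\xi/\tau)G_\tau(\xi)$, and $S(\tau)=\rho(\tau)\sqrt\tau/\Lambda$. So \eqref{dp} and \eqref{dp0} hold exactly if the indicator in $K$ is removed and $\xi$ is integrated over $\R^d$.

It remains to restore the indicator. We have
\[
\sqrt{1-t}\,\Big[\int_0^{1-t}\frac{\rho(\tau)\,d\tau}{\sqrt{1-t-\tau}}+\rho(1-t)\Big]\le(\pi+1)\Lambda .
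\]
The error is therefore at most $C\Lambda^5\,\E\big[(1+B|W_1|)\mathbf 1_{\{B|W_1|\ge\Lambda\}}\big]$, which is negligible.
\end{proof}

\subsection{Approximation of the integrals}

We sort the jumps by their duration and write $K=K_*+\sum_{j\ge0}K_j$. Here $K_*$ is the part with $t'=1$, and $K_j$ is the part with $t'<1$ and $\omega^{2j+2}<\tau\le\omega^{2j}$. We call $*$ or $j$ the \emph{type} of the jump. For $s\le a$ we have $\int_0^s\tau^{-1/2}(a-\tau)^{-1/2}d\tau=2\arcsin\sqrt{s/a}\le\pi\sqrt{s/a}$. Therefore
\begin{equation}\label{masses}
\int K_*(z,\cdot)\,d\nu\le\Lambda,\qquad
\int K_j(z,\cdot)\,d\nu\le\pi\Lambda\omega^j,\qquad
K_j\le\Lambda\omega^{-(j+1)(d+1)} .
\end{equation}
We also note that $\nu(\{t'<1\})=2(4\Lambda)^d$.

Each part will be integrated on a random point cloud, which many starting points can share.

\begin{definition}
Let $\cE\ge0$ be a function with $Z=\int\cE\,d\nu<\infty$, and let $\eta>0$. The cloud with envelope $\cE$ and resolution $\eta$ consists of $N=\lceil Z/\eta\rceil$ independent points with law $\cE\,d\nu/Z$. It is empty if $Z=0$. If $K_j(v,\cdot)\le\cE$, the weights of type $j$ from $v$ to the points $w$ of the cloud are
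\begin{equation}\label{kappa}
\kappa_{vw}=\frac{Z\,K_j(v,w)}{N\,\cE(w)}\in[0,\eta].
\end{equation}
\end{definition}

\subsection{The fully discretized scheme}

Short jumps are rare, so the nodes that they reach may be computed less accurately. We keep track of this with words $J=(j_1,\dots,j_k)$ of positive integers whose sum $|J|$ is less than $n$. The empty word is allowed, and $Jj$ is the word $J$ followed by $j$. We draw the following sets of nodes, each with fresh randomness.
\begin{enumerate}[(a)]
\item $X_{0,\emptyset}$ consists of the initial node $o$, placed at $(0,0)$.
\item For $i\ge1$, $X_{i,\emptyset}$ is the cloud with envelope $\Lambda\omega^{-(d+1)}\mathbf 1_{\{i\omega^2<t'<1\}}$ and resolution $\omega^{2n+1}$. It is empty once $i\omega^2\ge1$.
\item For $i\ge0$, $j\ge1$ and $|J|+j<n$, $X_{i,Jj}$ is the cloud with envelope $\max_{v\in X_{i,J}}K_j(v,\cdot)$ and resolution $\omega^{2(n-|J|)-j+1}$.
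\item Each node $v$ from (a)--(c) has its own cloud of terminal nodes, with envelope $K_*(v,\cdot)$ and resolution $\omega^{2n+1}$.
\end{enumerate}

A node $v\in X_{i,J}$ has \emph{level} $|J|$. Its jumps of type $*$ go to its terminal cloud, and those of type $0$ go to $X_{i+1,\emptyset}$. Those of type $1\le j<n-|J|$ go to $X_{i,Jj}$. All shorter jumps are dropped. Since $t_v\ge i\omega^2$, the envelope of $X_{i+1,\emptyset}$ dominates $K_0(v,\cdot)$, so the weights \eqref{kappa} are defined in each case. For $v\ne o$ we put
\begin{equation}\label{weights}
\delta_v=\sqrt{1-t_v},\qquad p_{vw}(\alpha)=\theta_\alpha(v,w)\,\kappa_{vw}.
\end{equation}
At the initial node we follow \eqref{dp0}. We put $\delta_o=0$, and from now on we read $\theta_\alpha(o,\cdot)$ as $\sqrt\tau/\Lambda$ and $Y(o)$ as $U(0,0)$. When the nodes are ordered by time, this is a positive scheme.

\subsection{Summary of the numerical algorithm}

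The last two steps below turn the weights into transition probabilities. Let $\eps_1=\omega^{n-1}$.

\vspace{0.3em}
\noindent\textbf{The Renewal Meshfree Algorithm}
\begin{enumerate}
\item Draw the clouds (a)--(d) and form the weights \eqref{weights}.
\item Solve \eqref{scheme} for the constant costs $(\ell,g)=(0,1)$, $(0,-1)$ and $(-1,0)$. If one of the outputs is farther than $\eps_1$ from its exact value $1$, $-1$, $-1$, discard the clouds, use the scheme with a single terminal node at $(1,0)$, and stop.
\item Let $s_v=1$ at terminal nodes and $s_v=\sup_\alpha\sum_wp_{vw}(\alpha)s_w$ elsewhere. Replace $\delta_v$ by $\delta_v/s_v$ and $p_{vw}$ by $p_{vw}s_w/s_v$. Send the remaining probability to one additional terminal node at $(1,0)$.
\end{enumerate}
Every terminal cloud is nonempty and has positive weights, so $s_v>0$. The result is a controlled Markov chain that does not depend on $(\ell,g)$.

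\section{Error analysis for the algorithm}\label{sec:err}

We first count the nodes and estimate the sampling error at each of them. We then control the way in which these errors accumulate. Until the proof of Theorem \ref{thm:upper}, the weights are those of Step 1.

\subsection{Estimates for the meshfree approximation}

The square root comes from the following count.

\begin{lemma}\label{lem:count}
There is a constant $C_d$, depending only on $d$, such that for small $\omega$ every realization has at most $\omega^{-n(\sqrt{2d+4}+4)-C_d}$ nodes.
\end{lemma}

\begin{proof}
Fix $i$, and define $c(J)$ by $\max\{1,|X_{i,J}|\}=\omega^{-c(J)}$. Put
\[
D=d+2,\qquad e(s)=2(n-s)+d+3,\qquad F(s)=\Big(2D\int_0^se(s')\,ds'\Big)^{1/2}.
\]
From (a) and (b) we get $c(\emptyset)\le e(0)$.

The mass of the envelope in (c) can be bounded in two ways: by the sum over $v$, or by the supremum times the volume. With \eqref{masses} this gives
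\[
Z\le C\Lambda^{d+1}\,\omega^j\min\{|X_{i,J}|,\ \omega^{-Dj-d-1}\}.
\]
The resolution in (c) equals $\omega^{2(n-|Jj|)+j+1}$. Absorbing the powers of $\Lambda$ into one factor $\omega^{-1}$, we obtain
\begin{equation}\label{recursion}
c(Jj)\le\min\{c(J),\,Dj\}+e(|J|+j).
\end{equation}

We claim that $c(J)\le F(|J|)+e(0)$. Suppose that this holds for $J$, and put $s=|J|$ and $\tilde c=c(Jj)-e(0)$. By \eqref{recursion}, both $\tilde c\le Dj$ and $\tilde c\le F(s)+e(s+j)$. If $\tilde c\le F(s)$ there is nothing to prove. Otherwise, since $e$ is decreasing,
\[
\tilde c^2-F(s)^2\le2\tilde c\,(\tilde c-F(s))\le2Dj\,e(s+j)\le F(s+j)^2-F(s)^2 .
\]
This proves the claim.

Now $F(n)^2=2D(n^2+(d+3)n)$, so $c(J)\le\sqrt{2D}\,(n+d+3)+2n+d+3$. There are at most $2^n(\omega^{-2}+1)$ nonempty sets $X_{i,J}$, and each terminal cloud has at most $\omega^{-2n-2}$ points. Multiplying these bounds gives the lemma.
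\end{proof}

\begin{lemma}\label{lem:sampling}
Let $f$ be a deterministic measurable function with $|f|\le C\Lambda^4$. Outside an event of negligible probability, the following holds for every nonterminal node $v$, of level $l$ say, every type $j\in\{*,0,\dots,n-l-1\}$, and every $\alpha\in\bC$:
\[
\Big|\sum_wp_{vw}(\alpha)f(w)-\int\theta_\alpha(v,\cdot)K_j(v,\cdot)f\,d\nu\Big|\le C\omega^{n-l}.
\]
Here $w$ runs over the cloud that receives the jumps of type $j$ from $v$.
\end{lemma}

\begin{proof}
Condition on the set $X_{i,J}$ that contains $v$. The receiving cloud then consists of independent points with the prescribed law. For type $0$ this is because $X_{i+1,\emptyset}$ is independent of $X_{i,J}$.

The function $\theta_\alpha(v,\cdot)$ is a linear combination, with coefficients bounded by $B$, of $1$, $\sqrt\tau/\Lambda$ and the components of $\xi/(\Lambda\sqrt\tau)$. These $d+2$ functions do not depend on $\alpha$, and they are bounded by $1$ where $K>0$. Let $\chi$ be one of them.

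The sum $\sum_w\kappa_{vw}\chi(w)f(w)$ has mean $\int\chi K_jf\,d\nu$. Its terms are independent and bounded by $C\Lambda^4\eta\le C\Lambda^4\omega^{n-l+1}$. By \eqref{masses} and the choice of the resolutions, its variance is at most
\[
C\Lambda^8\eta\int K_j\,d\nu\le C\Lambda^9\omega^{2(n-l)+1}.
\]
By Bernstein's inequality, it deviates from its mean by more than $\omega^{n-l}$ with probability at most $2\exp(-1/(C\Lambda^9\omega))$. Lemma \ref{lem:count} and a union bound complete the proof.
\end{proof}

\subsection{Convergence analysis for the optimal cost}

\begin{lemma}\label{lem:error}
For each $(\ell,g)\in\cF_1$, the scheme of Step 1 satisfies $|y_o-V(\ell,g)|\le\eps_1$ outside an event of negligible probability.
\end{lemma}

\begin{proof}
We first construct a barrier. Let $f_0(\tau)=\tau^{-1/2}$ and $f_1=f_0+R*f_0$, so that $\rho*f_1=f_1-f_0$. Put
\[
\Psi(t)=\sqrt{1-t}\,f_1(1-t)\quad(t<1),\qquad\Psi(1)=0 .
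\]
By Lemma \ref{lem:renewal}, $1\le\Psi\le C\Lambda^4$ on $[0,1)$. Since $\Psi$ does not depend on $x$ and $K$ is even in $\xi$, the part of $\theta_\alpha$ that is odd in $\xi$ contributes nothing to the integral of $\Psi$. At the initial node $\theta_\alpha\le1$. In both cases
\begin{equation}\label{barrier}
\int\theta_\alpha(v,\cdot)K_0(v,\cdot)\Psi\,d\nu\le\sqrt{1-t_v}\,(\rho*f_1)(1-t_v)=\Psi(t_v)-1 .
\end{equation}

We work on the event on which Lemma \ref{lem:sampling} holds for $f=Y$ and for $f=\Psi$. Let $A_l=(\Lambda^6\omega)^{n-l}$, which increases with $l$. We show by backward induction in time that
\begin{equation}\label{claim}
|y_v-Y(v)|\le A_l\,\Psi(t_v)\qquad\text{at every node $v$ of level $l$.}
\end{equation}
At terminal nodes the error is zero. Let $v$ be a nonterminal node of level $l\le n-1$.

Insert the values $Y(w)$ into the right-hand side of \eqref{scheme}. The result differs from $Y(v)$ by three terms: the negligible error of Lemma \ref{lem:dp}, the sampling error $C\omega^{n-l}$, and the contribution of the dropped jumps. By \eqref{masses} the last one is at most $C\Lambda^5\sum_{j\ge n-l}\omega^j$. Together they are at most $C\Lambda^5\omega^{n-l}\le CA_l/\Lambda$. Since the weights are nonnegative,
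\[
|y_v-Y(v)|\le\frac{CA_l}{\Lambda}+\sup_\alpha\sum_wp_{vw}(\alpha)\,|y_w-Y(w)| .
\]

Jumps of type $0$ end at level $0$. By \eqref{barrier} and Lemma \ref{lem:sampling}, they contribute at most $A_l(\Psi(t_v)-1+C\omega)$ to the sum. Jumps of type $1\le j<n-l$ end at level $l+j$. They contribute at most
\[
A_{l+j}\,\big(C\Lambda^5\omega^j+C\omega^{n-l}\big)\le CA_l\,\Lambda^{5-6j}.
\]
Altogether $|y_v-Y(v)|\le A_l(\Psi(t_v)-1+C/\Lambda)$, and \eqref{claim} follows for small $\omega$.

At the initial node we obtain $|y_o-U(0,0)|\le C\Lambda^{6n+4}\omega^n$. Since $U(0,0)-V$ is negligible, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\sigma=I$ and $\|b\|_r<\infty$, with $r\ge1$. For every $\gamma>\sqrt{2d+4}+4$ and all sufficiently small $\eps$, there is a random controlled Markov chain with at most $\eps^{-\gamma}$ nodes that satisfies \eqref{accuracy}. In particular,
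\[
\gamma^+\le\sqrt{2d+4}+4 .
\]
\end{theorem}

\begin{proof}
Let $y_o$ be the output of Step 1 and $y_o'$ the output of the final chain, for costs in $\cF_r\subset\cF_1$. By Lemma \ref{lem:error}, the test in Step 2 fails with negligible probability, and in that case $|y_o'|\le1$.

Suppose that the test is passed. Then $s_o=-y_o(0,-1)$ is within $\eps_1$ of $1$, and \eqref{policy} gives
\[
|y_o(\ell,g)|\le-y_o(-1,0)-y_o(0,-1)\le2+2\eps_1 .
\]
Without the additional node, the rescaled scheme has the values $y_v/s_v$. Under any policy, the additional node is reached with probability at most $1-y_o(0,1)/s_o\le2\eps_1$. Hence $|y'_o-y_o|\le C\eps_1$, and $|y_o'|\le C$.

Thus $y'_o$ is always bounded, and by Lemma \ref{lem:error} it is within $C\eps_1$ of $V$ outside an event of negligible probability. So $\E|y_o'-V|\le C\omega^{n-1}$ uniformly in the costs. Choose $n$ with $n(\sqrt{2d+4}+4)+C_d<\gamma(n-1)$, and then $\omega$ with $C\omega^{n-1}=\eps$. Lemma \ref{lem:count} gives the bound on the number of nodes.
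\end{proof}

\section{Lower bounds for all positive schemes}\label{sec:lower}

We return to the general dynamics \eqref{sde} on $\R^d$. We assume $(\mathrm H_m)$, with $m=1$ or $m=2$, and consider any positive scheme with at most $M$ nodes that satisfies \eqref{accuracy}. The plan is to show that its nodes must occupy a fixed fraction of a large family of small boxes. If they do not, we construct a cost on which the scheme fails.

\subsection{Costs for which every control is optimal}

For a smooth function $\varphi$ with compact support in $(0,1)\times\R^d$, let
\[
\cG\varphi(t,\cdot)=\int_0^\infty P_\tau\varphi(t+\tau,\cdot)\,d\tau,\qquad
\ell_\varphi=-(\partial_t+\cL^\alpha)\cG\varphi=\varphi-(\cL^\alpha-\tfrac12\Delta)\cG\varphi .
\]
By It\^o's formula, every control has the cost $\cG\varphi(0,0)$ for the data $(\ell_\varphi,0)$. By $(\mathrm H_m)$,
\begin{equation}\label{pm}
\ell_\varphi(\cdot,\alpha^\pm)=\varphi\mp c_0\,\partial_1^m\cG\varphi .
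\end{equation}
For a realization of the scheme, define
\[
\Gamma(\varphi)=\max_\pi\Big|\sum_{v\text{ nonterminal}}\mu_v^\pi\,\ell_\varphi(t_v,x_v,\pi(v))-\cG\varphi(0,0)\Big|,
\]
where $\pi$ ranges over the policies with values in $\{\alpha^+,\alpha^-\}$. This is a seminorm in $\varphi$.

\begin{lemma}\label{lem:gamma}
\begin{enumerate}[(i)]
\item For deterministic $\varphi$, we have $\E\,\Gamma(\varphi)\le2\eps\|\ell_\varphi\|_r$.
\item If $|\varphi|\le c_0|\partial_1^m\cG\varphi|$ at every node of a realization, then $\Gamma(\varphi)\ge|\cG\varphi(0,0)|$ for that realization.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{policy}, the sum in the definition of $\Gamma$ lies between $y_o(\ell_\varphi,0)$ and $-y_o(-\ell_\varphi,0)$. Since $V(\pm\ell_\varphi,0)=\pm\cG\varphi(0,0)$, the number $\Gamma(\varphi)$ is at most the sum of the errors of the scheme on these two costs. Both $y_o$ and $V$ are positively homogeneous, so (i) follows from \eqref{accuracy}.

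In (ii), formula \eqref{pm} shows that at each node one of $\alpha^\pm$ has a nonnegative running cost and the other has a nonpositive one. As $\mu_v^\pi\ge0$, the sum is nonnegative for one policy and nonpositive for another. One of these two values is at distance at least $|\cG\varphi(0,0)|$ from $\cG\varphi(0,0)$.
\end{proof}

\subsection{A tree of boxes}

Fix exponents $0=a_0<a_1<\dots<a_k$ that do not depend on $\eps$, and assume from now on that $\eps$ is small. Put
\[
h_j=\tfrac12\eps^{a_j},\qquad \tau_0=0,\qquad\tau_{j+1}=\tau_j+2h_j^2,\qquad I_j=[\tau_j,\tau_j+h_j^2].
\]
The intervals $I_j$ lie in $[0,1)$, and
\begin{equation}\label{times}
h_j^2\le t'-t\le3h_j^2\qquad\text{for }t\in I_j,\ t'\in I_i,\ i>j .
\end{equation}

Let $A\ge3$ be a constant, to be fixed in Lemma \ref{lem:signal}. We define sets of centers $\cZ_j\subset\R^d$, starting from $\cZ_0=\{0\}$. The children of $z\in\cZ_j$ are the points
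\[
z+4h_je_1+Ah_{j+1}\iota,\qquad\iota\in\mathbb Z^d,\quad Ah_{j+1}|\iota|_\infty\le h_j/2,
\]
and $\cZ_{j+1}$ is the set of all such children. By induction, $\cZ_j$ is $Ah_j$-separated in the maximum norm. Let $N_j$ be the number of children of a center in $\cZ_j$, and let $n_j$ be the largest odd integer not exceeding $N_j/2$. Both are comparable to $(h_j/h_{j+1})^d$.

To $z\in\cZ_j$ we attach the box $Q_z=I_j\times(z+[-h_j/2,h_j/2]^d)$. These boxes are pairwise disjoint. Fix a nonzero smooth function $0\le\beta\le1$ with support in $[0,1]\times[-\frac12,\frac12]^d$, and let
\[
\beta_z(t,x)=\beta\big((t-\tau_j)/h_j^2,\ (x-z)/h_j\big).
\]

\begin{definition}
Given a realization of the scheme, a center $z\in\cZ_k$ is rich if $Q_z$ contains a node. A center in $\cZ_j$, $j<k$, is rich if more than half of its children are rich. All other centers are poor.
\end{definition}

If the root $0$ is rich, then
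\begin{equation}\label{rich}
M\ge\prod_{j<k}\frac{N_j}2\ge c\,\eps^{-da_k}.
\end{equation}
For each poor $z\in\cZ_j$ with $j<k$, choose a set $\mathcal S_z$ of $n_j$ poor children. With independent uniform signs $\vs_z$, put
\[
f_z=\sum_{z'\in\mathcal S_z}\beta_{z'},\qquad
\varphi_j=\sum_{z\in\cZ_j\text{ poor}}\vs_zf_z,\qquad
q_j=n_j\,h_{j+1}^{d+2}\,h_j^{-d-m}.
\]
The function $\varphi_j$ lives in the time interval $I_{j+1}$, and $q_j$ is comparable to $h_{j+1}^2h_j^{-m}$. We write $\E_\vs$ and $\Prob_\vs$ when only the signs are random.

The next lemma says that $\varphi_j$ is felt throughout every poor box of generation $j$, while its effect on earlier generations largely cancels.

\begin{lemma}\label{lem:signal}
There are constants $A$ and $c_1>0$ such that the following holds for every realization.
\begin{enumerate}[(i)]
\item If $j<k$ and $z\in\cZ_j$ is poor, then $|\partial_1^m\cG\varphi_j|\ge c_1q_j$ on $Q_z$, for all signs. If the root is poor, then also $|\cG\varphi_0(0,0)|\ge c_1q_0$.
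\item If $j<i<k$, $t\in I_j$, $x\in\R^d$, $m'\in\{0,m\}$ and $L>0$, then
\[
\Prob_\vs\Big(|\partial_1^{m'}\cG\varphi_i(t,x)|>L\,q_i\,(h_i/h_j)^{d/2+m}\Big)\le2e^{-c_1L^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The constants $c$ and $C$ in this proof depend only on $d$ and $\beta$, and not on $A$. Let $z\in\cZ_i$ be poor, with $j\le i<k$. The function $f_z\ge0$ has integral $q_ih_i^{d+m}\int\beta$, and its spatial support is within $5h_i$ of $z$ in the maximum norm. By \eqref{times} and the Gaussian bounds for the derivatives of $G_\tau$,
\begin{equation}\label{decay}
|\partial_1^{m'}\cG f_z(t,x)|\le C\,q_i\,(h_i/h_j)^{d+m}\exp\Big(-\frac{|x-z|^2}{Ch_j^2}\Big),\qquad t\in I_j .
\end{equation}

Now let $i=j$ and $(t,x)\in Q_z$. For $(t',x')$ in the support of $f_z$, put $\tau=t'-t$ and $\xi=x'-x$. Then $\xi_1\ge2h_j$ and $|\xi|_\infty\le6h_j$, and so $\xi_1^2/\tau\ge4/3$. The first two derivatives of $G_\tau(x'-x)$ in $x_1$ are
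\[
\frac{\xi_1}\tau\,G_\tau(\xi)\qquad\text{and}\qquad\frac1\tau\Big(\frac{\xi_1^2}\tau-1\Big)G_\tau(\xi).
\]
Thus the $m$-th derivative is at least $c\,h_j^{-d-m}$, and $\partial_1^m\cG f_z\ge c\,q_j$ on $Q_z$.

Because $\cZ_j$ is $Ah_j$-separated, the sum of \eqref{decay} over the other centers of $\cZ_j$ is at most $c\,q_j/2$ once $A$ is large. This proves the first statement of (i). The second follows from $G_\tau(\xi)\ge c$ on the support of $f_0$, since $h_0=1/2$.

For (ii), the sum of the squares of \eqref{decay} over the $h_i$-separated set $\cZ_i$ is at most
\[
C\,q_i^2\,(h_i/h_j)^{2d+2m}\,(h_j/h_i)^d .
\]
Hoeffding's inequality gives the claim.
\end{proof}

The function $\varphi_j$ depends on the realization, so Lemma \ref{lem:gamma}(i) does not apply to it. We compare it with a function that does not depend on the realization. Let
\[
\bar\Gamma_j=\E_\vs\,\Gamma\Big(\sum_{z'\in\cZ_{j+1}}\vs_{z'}\beta_{z'}\Big).
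\]

\begin{lemma}\label{lem:average}
For $j<k$ we have $\E\,\bar\Gamma_j\le C\eps\,h_{j+1}^{-2r}$. For every realization, $\E_\vs\Gamma(\varphi_j)\le\sqrt{3n_j}\;\bar\Gamma_j$.
\end{lemma}

\begin{proof}
Let $\varphi=\sum_{z'}\vs_{z'}\beta_{z'}$ and $h=h_{j+1}$. The derivatives of $\varphi$ of order at most $r$ are bounded by $Ch^{-2r}$, and up to two further spatial derivatives cost at most $Ch^{-2}$. The operator $\cG$ commutes with derivatives. It gains a factor $h^2$ in the supremum norm, because $\varphi$ lives in a time interval of that length. Hence $\|\ell_\varphi\|_r\le Ch^{-2r}$ for all signs, and Lemma \ref{lem:gamma}(i) gives the first bound.

Now fix a realization. For each poor $z\in\cZ_j$, let $\hat\vs_z$ be the sign of $\sum_{z'\in\mathcal S_z}\vs_{z'}$. Since $n_j$ is odd and the sets $\mathcal S_z$ are disjoint, the $\hat\vs_z$ are independent uniform signs. By symmetry,
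\[
\E_\vs\big[\varphi\mid(\hat\vs_z)_z\big]=\zeta\sum_{z\in\cZ_j\text{ poor}}\hat\vs_zf_z,\qquad
\zeta=\frac1{n_j}\,\E_\vs\Big|\sum_{z'\in\mathcal S_z}\vs_{z'}\Big| .
\]
Khintchine's inequality gives $\zeta\ge(3n_j)^{-1/2}$. The sum $\sum_z\hat\vs_zf_z$ has the same law as $\varphi_j$. Jensen's inequality for the seminorm $\Gamma$ completes the proof.
\end{proof}

\subsection{The minimal number of nodes}

Put $w_j=2a_j-ma_{j-1}$, so that $q_{j-1}$ is comparable to $\eps^{w_j}$.

\begin{lemma}\label{lem:main}
Suppose that, for $1\le j\le k$,
\begin{align}
w_1+\dots+w_j+2ra_j+\tfrac d2(a_j-a_{j-1})&<1,\label{condA}\\
\big(\tfrac d2+m\big)(a_j-a_{j-1})&>w_j .\label{condB}
\end{align}
Then $M(\eps)\ge c\,\eps^{-da_k}$ for some $c>0$ and all small $\eps$.
\end{lemma}

\begin{proof}
We may assume that $M\le\eps^{-da_k}$. By \eqref{rich}, it suffices to find one realization whose root is rich. Put
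\[
C_2=\|\partial_1^m\beta\|_\infty,\qquad C_1=\frac2{c_1}\Big(C_2+\frac1{c_0}+1\Big),\qquad
\lambda_{-1}=1,\qquad\lambda_j=\frac{C_1\lambda_{j-1}}{q_j}.
\]
The numbers $\lambda_j$ are deterministic, and $\lambda_j$ is comparable to $\eps^{-(w_1+\dots+w_{j+1})}$. By Lemma \ref{lem:average} and \eqref{condA}, the expectation of $\sum_{j<k}\lambda_j\sqrt{3n_j}\,\bar\Gamma_j$ tends to zero with $\eps$. Fix a realization for which this sum is less than $1/2$. Then
\begin{equation}\label{small}
\E_\vs\Gamma(\varphi)<\tfrac12,\qquad\text{where }\ \varphi=\sum_{j<k}\lambda_j\varphi_j .
\end{equation}
Suppose that the root of this realization is poor. We derive a contradiction in three steps.

\emph{Step 1: the later generations are small.} For $j<i<k$ we have
\[
\frac{\lambda_iq_i}{\lambda_jq_j}\Big(\frac{h_i}{h_j}\Big)^{d/2+m}
=\prod_{l=j}^{i-1}\frac{C_1}{q_l}\Big(\frac{h_{l+1}}{h_l}\Big)^{d/2+m}\le C\eps^{c'}
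\]
for some $c'>0$, by \eqref{condB}. Apply Lemma \ref{lem:signal}(ii), with $L=\log(1/\eps)$, at the nodes and at the origin. The total probability of failure is at most $2k(M+1)e^{-c_1L^2}<1/2$. So with $\Prob_\vs$-probability at least $1/2$,
\begin{equation}\label{leak}
\sum_{j<i<k}\lambda_i\,|\partial_1^m\cG\varphi_i|\le\tfrac12c_1\lambda_jq_j\quad\text{at every node with time in $I_j$, $j<k$},
\end{equation}
and also $\sum_{0<i<k}\lambda_i|\cG\varphi_i(0,0)|\le\frac12c_1\lambda_0q_0$. We work on this event.

\emph{Step 2: the inequality at the nodes.} Take a node at which $\varphi\ne0$. It lies in $Q_z$ for a poor center $z\in\cZ_j$ with $j\ge1$, and $|\varphi|\le\lambda_{j-1}$ there. Poor boxes of generation $k$ contain no nodes, so $j<k$.

At this node $\partial_1^m\cG\varphi_i=0$ for $i<j-1$, since these $\varphi_i$ live at earlier times. Also $|\partial_1^m\cG\varphi_{j-1}|\le C_2h_j^{2-m}\le C_2$. Lemma \ref{lem:signal}(i) and \eqref{leak} now give
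\[
|\partial_1^m\cG\varphi|\ge\tfrac12c_1\lambda_jq_j-C_2\lambda_{j-1}
=\big(\tfrac12c_1C_1-C_2\big)\lambda_{j-1}\ge\frac{|\varphi|}{c_0}.
\]
Thus $|\varphi|\le c_0|\partial_1^m\cG\varphi|$ at every node.

\emph{Step 3: the value at the origin.} Since the root is poor, Lemma \ref{lem:signal}(i) and Step 1 give
\[
|\cG\varphi(0,0)|\ge\tfrac12c_1\lambda_0q_0=\tfrac12c_1C_1\ge1 .
\]
By Lemma \ref{lem:gamma}(ii), $\Gamma(\varphi)\ge1$ with $\Prob_\vs$-probability at least $1/2$. This contradicts \eqref{small}.
\end{proof}

It remains to choose the exponents.

\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $\|b\|_r+\|\sigma\|_r<\infty$. For the positive schemes of Definition \ref{def:scheme}:
\begin{enumerate}[(i)]
\item under $(\mathrm H_1)$, $\gamma^-\ge\sqrt{2d}-4r-8$;
\item under $(\mathrm H_2)$, $\gamma^-\ge d/(2r+2)$.
\end{enumerate}
Consequently, if $\sigma=I$ and $(\mathrm H_1)$ holds, then
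\[
\sqrt{2d}-4r-8\ \le\ \gamma^-\ \le\ \gamma^+\ \le\ \sqrt{2d+4}+4 .
\]
\end{theorem}

\begin{proof}
(i) For $m=1$, conditions \eqref{condA} and \eqref{condB} read
\begin{equation}\label{m1}
\sum_{l\le j}a_l+(2r+1)a_j+\tfrac d2(a_j-a_{j-1})<1,\qquad\tfrac d2(a_j-a_{j-1})>a_j .
\end{equation}
We may assume that $\sqrt{2d}>4r+8$. Then $\vartheta=\sqrt{2/d}$ satisfies $\vartheta<1/(2r+4)\le1/6$. Let $k$ be the largest integer with $k\vartheta\le\pi/2-2\vartheta$, and put
\[
\kappa=\vartheta\big(1-(2r+3)\vartheta\big),\qquad a_j=\kappa\sin(j\vartheta).
\]
Comparison with an integral, and the mean value theorem, give
\[
\sum_{l\le j}a_l\le\frac\kappa\vartheta\big(1-\cos(j\vartheta)\big)+\kappa,\qquad
\frac\kappa\vartheta\cos(j\vartheta)\le\frac d2(a_j-a_{j-1})\le\frac\kappa\vartheta\cos(j\vartheta)+\kappa .
\]
So the left-hand side of the first condition in \eqref{m1} is at most
\[
\frac\kappa\vartheta\big(1+(2r+3)\vartheta\big)=1-(2r+3)^2\vartheta^2<1 .
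\]
The second condition holds because $\cos(j\vartheta)\ge\sin(2\vartheta)>\vartheta$ and $a_j\le\kappa$.

Finally, $\sin(k\vartheta)\ge\cos(3\vartheta)\ge1-\frac92\vartheta^2$. Lemma \ref{lem:main} gives
\[
\gamma^-\ge da_k\ge\frac2\vartheta\big(1-(2r+3)\vartheta\big)\big(1-\tfrac92\vartheta^2\big)\ge\sqrt{2d}-(4r+6)-9\vartheta\ge\sqrt{2d}-4r-8 .
\]

(ii) For $m=2$ we have $w_j=2(a_j-a_{j-1})$, so \eqref{condB} always holds. Condition \eqref{condA} becomes
\[
(2r+2)a_j+\tfrac d2(a_j-a_{j-1})<1 .
\]
For any $0<a<1/(2r+2)$, it is satisfied by $a_j=ja/k$ when $k$ is large. Hence $\gamma^-\ge da$, and we let $a$ increase to $1/(2r+2)$.

The last assertion combines (i) with Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}
The two cases differ through the sum $\sum_{l\le j}a_l$ in \eqref{m1}. A drift that acts for a time $h^2$ changes the transition law by a relative amount of order $h$. Each generation of boxes therefore costs a factor of about $h_j$, and only of the order of $\sqrt d$ generations can be seen at accuracy $\eps$. The factor $\omega^j$ in \eqref{masses} is the same effect, used in favor of the algorithm. A change of volatility alters the transition law by a relative amount of order one at every scale, so there is no such loss.
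\end{remark}

\begin{remark}
Our results count nodes and are asymptotic in $\eps$ for fixed $d$. The constants depend on $d$, and we make no claim about running time at practical accuracies. We have not determined the additive term in $\sqrt{2d}+O(r)$, and we have not proved the upper bound for an uncontrolled diffusion coefficient that depends on the state.
\end{remark}

\end{document}
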